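# Finite Memory in Sequential Statistical Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who tests the same firm repeatedly can summarize its record by a level of standing and attach a threshold to each level. We determine what $k$ public levels can achieve in a testing model with hidden effort, selective submission and no feedback. Parameters are known, ties favor the principal, and transitions may be random and depend on the p-value. For every $k$, a scalar recursion characterizes the optimal value as the discount factor $\gamma$ tends to one, and protocols that move one level at a time approach this value. When the first best is unique, requires effort and leaves the agent a positive payoff, an explicit constant decides whether timeouts suffice: either two levels reach the first best in the limit, or no finite number does. In the second case we find the loss with its exact leading constant. It decays as $1/k^2$ at an interior first-best threshold and as $1/k$ at a strict corner. In these two regimes, order $(1-\gamma)^{-1/2}$ levels are necessary and sufficient to match the loss of the best unrestricted protocol up to a constant factor.

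## 1. Introduction

A significance threshold has no memory. It treats a sponsor's hundredth trial like its first, whatever happened in between. This matters when the sponsor chooses how hard to work and what to submit, because a weak project then costs nothing beyond the trial itself.

Anonymous (2026) showed that memory can help. In their model a principal commits to history-dependent thresholds and never learns which approved projects were good. In a two-period example, suspension after a denial persuades the agent to withhold bad projects. They close by proposing a numerical comparison of constant thresholds, timeouts and richer standing indices.

These families correspond to one state, two states and many states. We carry out the comparison analytically, optimizing over all protocols with $k$ public states. Throughout, the alternative p-value density is smooth and strictly decreasing.

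- **Every $k$.** For a patient agent, the optimal value is determined by iterating a map of one real variable. It is approached by *ladders*, which move between adjacent states and read the p-value only through its two tails (Theorem 3.2). Apart from the statement about tails, this holds in any repeated moral hazard problem with commitment, bounded payoffs, finitely many actions and public signals.
- **Timeouts.** Suppose the first best is unique, requires effort and leaves the agent a positive payoff. For an explicit constant $\sigma$, timeouts approach the first best if $\sigma=0$, and no finite memory does if $\sigma>0$ (Theorem 4.3).
- **Sharp losses.** If $\sigma>0$, the loss is asymptotic to $2\pi^2\sigma^2/(ck^2)$ at an interior first-best threshold and to $K\sigma/k$ at a strict corner, with $c$ and $K$ explicit (Theorem 4.3). Theorem 5.1 gives the joint order in $k$ and $\gamma$.

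The reason memory is costly is that incentives require standing to move, at a rate of at least $\sigma$. With finitely many states, this motion carries the agent to states where the principal must test inefficiently.

### 1.1. Prior work

Tetenov (2016), Bates et al. (2022) and Shi et al. (2024) study tests with strategic entry. Chugg et al. (2026) let evidence about one project accumulate over time. Our model, with a new project and a hidden effort choice in each period, is that of Anonymous (2026).

Approximate efficiency with unrestricted memory goes back to Radner (1985) and Fudenberg et al. (1994). We borrow continuation values from Spear & Srivastava (1987) and weighted sums of payoffs from the folk theorem literature. Hörner & Takahashi (2016), Blanchard & Jaillet (2024) and Sugaya & Wolitzky (2025) obtain rates in $1-\gamma$. In particular, Blanchard and Jaillet find the orders $\sqrt{1-\gamma}$ and $1-\gamma$ for kinked and smooth payoff frontiers. Those exponents are therefore familiar, and our contribution is the dependence on the number of states.

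Schemes with two or three states appear in enforcement (Greenberg, 1984; Harrington, 1988) and online reputation (Dellarocas, 2005). Huang & Winton (2017) and Lorecchio & Monte (2023) design finite rating systems for lending and persuasion. Punishing only extreme evidence is due to Mirrlees (1999).

The closest result in form is that of Hellman & Cover (1970), who found the best $k$-state test between two fixed distributions; Berg et al. (2023) survey later work. The idea of a randomized ladder driven by extreme likelihood ratios is theirs. Their data are not strategic, and their error decays exponentially in $k$. We know of no earlier general solution of the $k$-state moral hazard problem, or of sharp constants for it.

## 2. Principal-agent testing with $k$ states

Fix $C_w,R,\omega_0,\omega_1>0$, a submission cost $C_s\in[0,R)$, a success probability $s\in(0,1)$, and priors $0\le q_-<q_+\le1$. All are common knowledge. Null p-values are uniform. The alternative density $f_1$ is continuously differentiable on $(0,1)$ with $f_1'<0$, and its endpoint values are understood as limits. Write $F_1$ for its distribution function and $f_\pm=q_\pm f_1+1-q_\pm$.

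> **A $k$-state protocol**
>
> The principal publishes thresholds $\alpha_1,\dots,\alpha_k\in[0,1]$, an initial state and a transition kernel $P$. In each period $t=1,2,\dots$, with public state $i$:
>
> - The agent shirks, or works at cost $C_w$. Work succeeds with probability $s$, and only the agent sees the result.
> - The project is non-null with probability $q_+$ after a success, and $q_-$ otherwise.
> - The agent opts out, giving the outcome $y=\varnothing$, or pays $C_s$ for a trial, whose outcome $y$ is a p-value.
> - A p-value at most $\alpha_i$ is approved. The agent then receives $R$. The principal receives an unobserved $\omega_1$ for a non-null project and $-\omega_0$ for a null one.
> - The next state is drawn from $P(\cdot\mid i,y)$.

*Figure 1. The game of Anonymous (2026) with a finite public memory and public randomization.*

A *timeout protocol* has two states. One of them has threshold zero and is left with a probability that does not depend on the outcome.

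The agent has four relevant behaviors $b$. Each gives an outcome law $P_b$ with density $f_b$ on $(0,1)$ and its remaining mass at $\varnothing$. We write $E_b$ for the expectation under $P_b$.

| $b$ | Meaning | $f_b$ |
|---|---|---|
| idle | shirk and opt out | $0$ |
| gamble | shirk and opt in | $f_-$ |
| select | work, and opt in only after success | $sf_+$ |
| pool | work and always opt in | $sf_++(1-s)f_-$ |

The two other pure behaviors work and withhold successes. A mixture of idle and gamble reproduces each at lower cost, so we omit them.

### 2.1. Utilities

Call $d=(\alpha,b)$ a *design*, and write $f_b=n_{1,b}f_1+n_{0,b}$. The expected stage payoffs of the agent and the principal are

$$
\begin{aligned}
x(d)&=R\,[n_{1,b}F_1(\alpha)+n_{0,b}\alpha]-C_s(n_{1,b}+n_{0,b})-C_w\mathbf 1\{b\text{ works}\},\\
v(d)&=\omega_1n_{1,b}F_1(\alpha)-\omega_0n_{0,b}\alpha .
\end{aligned}
$$

Both $P_b$ and $x(\alpha,b)$ satisfy the linear relation

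$$
\text{pool}=\text{select}+(1-s)(\text{gamble}-\text{idle}).\tag{1}
$$

Both players weight period $t$ by $(1-\gamma)\gamma^{t-1}$, where $\gamma\in(0,1)$. The agent best responds and breaks ties for the principal. With finitely many states, both the best response and the tie-breaking are finite Markov decision problems. We may therefore assume that the agent uses one behavior $b_i$ in each state $i$.

Let $V_k(\gamma)$ be the supremum of the principal's payoff over protocols with at most $k$ states. The value $V_1$ does not depend on $\gamma$. Let $V_\infty(\gamma)$ be the supremum when thresholds may depend on the whole public history.

Define

$$
H(g)=\max_d\{v(d)+g\,x(d)\},\qquad V^*=\min_{g\ge0}H(g),
$$

and fix a minimizer $g^*$. One exists because $x(1,\text{gamble})=R-C_s>0$. The agent can guarantee zero, so no protocol earns more than $V^*$. By duality, $V^*$ is what the principal would earn by dictating a lottery over designs that gives the agent at least zero. We call it the *first best*.

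## 3. The exact solution for every $k$

A *rung at level $u$* is a design $(\alpha,b)$ together with bounded measurable functions $\phi^+,\phi^-\ge0$ of the outcome such that

$$
W(b'):=x(\alpha,b')+E_{b'}[\phi^+-\phi^-]\le u\quad\text{for all }b',\qquad W(b)=u.\tag{2}
$$

The functions $\phi^\pm$ will be scaled probabilities of promotion and demotion. Put $A=E_b\phi^+$ and $B=E_b\phi^-$, so that $A-B=u-x$. A rung is

- a *bottom* rung if $\phi^-\equiv0$ and $\inf\phi^+>0$;
- a *middle* rung if $\inf\phi^+>0$ and $\inf\phi^->0$;
- a *top* rung if $\phi^+\equiv0$ and $\inf\phi^->0$.

A bottom rung has $u\ge W(\text{idle})>0$. For every $u>0$, the *timeout rung*, with design $(0,\text{idle})$ and $\phi^+\equiv u$, is a bottom rung. Adding a positive constant to both functions makes it a middle rung.

A *ladder* is a sequence of $m\ge2$ rungs at one level: a bottom rung, $m-2$ middle rungs and a top rung. Its *value* is $\sum_i\mu_iv_i$, where $\mu$ is the probability vector determined by

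$$
\mu_iA_i=\mu_{i+1}B_{i+1}\qquad(i<m).\tag{3}
$$

Summing (3) gives $\sum_i\mu_ix_i=u$. The first lemma turns a ladder into a protocol.

**Lemma 3.1.** *Take a ladder, real numbers $g_0,\dots,g_m$, and $M>0$. Put $\tau_i=(1-\gamma)M(i-1)$, and suppose $\phi_i^++\phi_i^-\le\gamma M$ and $\phi_i^-\ge\tau_i$. In state $i$, post $\alpha_i$, move up with probability $\phi_i^+(y)/(\gamma M)$, and move down with probability $(\phi_i^-(y)-\tau_i)/(\gamma M)$. From a suitable initial state, the principal earns at least*

$$
\min_i\{v_i+g_{i-1}(B_i-\tau_i)-g_iA_i\}.
$$

*Proof.* Let $w_i=u/(1-\gamma)+M(i-1)$. In state $i$,

$$
x(\alpha_i,b')+\gamma E_{b'}w_{\rm next}=\gamma w_i+\tau_i+W_i(b')\le w_i,
$$

with equality at $b_i$. So $w$ solves the agent's Bellman equation, and $(b_i)$ is a best response.

Let $\Psi_i=M(g_1+\dots+g_{i-1})$. Under this response,

$$
\gamma E[\Psi_{\rm next}-\Psi_i]=g_iA_i-g_{i-1}(B_i-\tau_i).
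$$

Thus $v_i$ is at least the stated minimum plus $\gamma E[\Psi_{\rm next}-\Psi_i]$. Start at a minimizer of $\Psi$. Along every path of states $i_1,i_2,\dots$,

$$
\sum_{t\ge1}\gamma^t(\Psi_{i_{t+1}}-\Psi_{i_t})=\sum_{t\ge2}(\gamma^{t-1}-\gamma^t)(\Psi_{i_t}-\Psi_{i_1})\ge0 .
$$

Taking expectations proves the bound. □

For a level $u$ and a target $V$, define

$$
g_{\rm bot}=\sup_{\rm bottom}\frac{v-V}{A},\qquad
T(g)=\sup_{\rm middle}\frac{v-V+gB}{A},\qquad
g_{\rm top}=\inf_{\rm top}\frac{V-v}{B}.
$$

The extrema range over rungs at level $u$, with $T(+\infty)=+\infty$ and $\inf\emptyset=+\infty$. None of these objects depends on $k$.

**Theorem 3.2.** *For $k\ge2$ and $V\ge V_1$, the following are equivalent.*

*(a) $V_k(\gamma)>V$ for some $\gamma\in(0,1)$.*

*(b) Some ladder with at most $k$ rungs has value greater than $V$.*

*(c) For some $u>0$ and $0\le n\le k-2$, the $n$th iterate satisfies $T^n(g_{\rm bot})>g_{\rm top}$.*

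*(d) For all $\gamma$ near one, a protocol with at most $k$ states earns more than $V$ while moving only between adjacent states. For some $\varepsilon>0$, its transitions depend on a p-value only through which of $(0,\varepsilon]$, $(\varepsilon,1-\varepsilon)$, $[1-\varepsilon,1)$ contains it.*

*Consequently $V_k:=\lim_{\gamma\to1}V_k(\gamma)$ exists and equals $\sup_\gamma V_k(\gamma)$. It is the larger of $V_1$ and the supremum of the targets satisfying (c).*

*Proof.* **(a) implies (b).** Take a protocol with $m\le k$ states that earns more than $V$. Order the states by the agent's unnormalized values, $w_1\le\dots\le w_m$. If these were all equal, each $b_i$ would be a static best response and the payoff would be at most $V_1$. Hence $w_1<w_m$.

Replace the initial state by a distribution $\nu$ of full support, close enough to it that the payoff still exceeds $V$. The discounted occupation distribution $\mu$ is then positive, and $\sum\mu_iv_i>V$. By the standard restart identity, $\mu$ is stationary, under the behaviors $b_i$, for

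$$
\tilde P(j\mid i,y)=\gamma P(j\mid i,y)+(1-\gamma)\nu_j .
$$

With $z^\pm$ denoting positive and negative parts, set

$$
u=(1-\gamma)\sum_j\nu_jw_j,\qquad \phi_i^\pm(y)=\sum_j\tilde P(j\mid i,y)(w_j-w_i)^\pm .
$$

The Bellman equation in state $i$ is exactly (2). Since $\nu$ has full support, each $\phi_i^\pm$ is either zero or bounded away from zero.

Let $S_i=\sum_{j\le i}\mu_j(A_j-B_j)$. Then $S_0=0$, and $S_m=0$ by stationarity. We claim that $S_{i-1}\ge\mu_iB_i$. Let $I,J$ be consecutive states of the stationary chain. The variable $\min(w_J,w_i)-\min(w_I,w_i)$ has mean zero. It is at most $w_J-w_I$ when $I<i$, equals $-(w_J-w_i)^-$ when $I=i$, and is at most zero when $I>i$. Taking expectations proves the claim.

It follows that $S_i\ge\max(\mu_iA_i,\mu_{i+1}B_{i+1})$ for $1\le i<m$. This is positive, because $w_i<w_m$ or $w_{i+1}>w_1$.

Now add the nonnegative constant $S_{i-1}/\mu_i-B_i$ to both $\phi_i^+$ and $\phi_i^-$. Condition (2) is unaffected, and the new rungs satisfy $\mu_iB_i=S_{i-1}$ and $\mu_iA_i=S_i$. So they form a ladder obeying (3), with value $\sum\mu_iv_i>V$.

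**(b) is equivalent to (c).** Given a ladder, define $g_1,\dots,g_{m-1}$ by $\mu_iA_ig_i=\sum_{j\le i}\mu_j(v_j-V)$, and put $g_0=g_m=0$. By (3),

$$
v_i+g_{i-1}B_i-g_iA_i=V\tag{4}
$$

for $i<m$, and the value of the ladder is $V+\mu_m(v_m+g_{m-1}B_m-V)$. So the value exceeds $V$ exactly when $g_{m-1}>(V-v_m)/B_m$.

By (4), $g_1=(v_1-V)/A_1$, and each middle rung sends $g_{i-1}$ to $g_i$ by an increasing affine map. The rungs can be chosen independently of one another. Hence the supremum of $g_{m-1}$ is $T^{m-2}(g_{\rm bot})$.

**(b) implies (d).** Let $\phi$ be a nonzero function in the ladder, and let $a=\frac12\inf\phi$. The ratio $\int_0^1(\phi-a)f_1\big/\int_0^1(\phi-a)$ lies strictly between $f_1(1)$ and $f_1(0)$. For small $\varepsilon$ it therefore lies between the averages of $f_1$ on the two tails. So there are $a',a''\ge0$ for which

$$
a+a'\mathbf 1_{(0,\varepsilon]}+a''\mathbf 1_{[1-\varepsilon,1)}
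$$

has the same integrals as $\phi$ against $1$ and $f_1$. Use this function on $(0,1)$ and keep $\phi(\varnothing)$. No expectation $E_b\phi$ changes.

Now define the $g_i$ using the ladder's own value as the target, so that (4) also holds for $i=m$. Apply Lemma 3.1 with $M$ large and fixed. As $\gamma\to1$ each $\tau_i\to0$, and the bound tends to the ladder's value.

Finally, (d) trivially implies (a). □

The reduction to three intervals makes each extremum in (c) finite-dimensional. Nothing else in the proof uses the structure of testing. With $u$ ranging over $\mathbb R$ and $\sup\emptyset=T(-\infty)=-\infty$, the rest of the theorem holds whenever the principal commits, payoffs are bounded, the agent has finitely many actions, and outcomes are public.

## 4. The cost of finite memory

**Assumption 4.1.** Exactly one design $d^*=(\alpha^*,b^*)$ maximizes $v+g^*x$, and $b^*$ is select or pool.

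Under this assumption put $u^*=x(d^*)$. Then $H'(g^*)=u^*$, so $u^*\ge0$, $g^*u^*=0$ and $v(d^*)=V^*$. Also $u^*<R-C_s$, since $b^*$ works. Write $n_0,n_1$ for the coefficients of $f_{b^*}$, and let

$$
r=x(\alpha^*,\text{gamble}),\qquad \beta=P_{b^*}(\varnothing),\qquad L_-=\inf\frac{f_-}{f_{b^*}},\qquad L_+=\sup\frac{f_-}{f_{b^*}} .
$$

The ratio $f_-/f_{b^*}$ is strictly increasing, so $L_-<L_+$. Define

$$
\sigma=\max\left\{0,\ \frac{r-(1+\beta L_-)u^*}{L_+-L_-},\ \frac{\beta r}{1+\beta L_+}\right\},\tag{5}
$$

with $\sigma=0$ if $L_+=\infty$. The next lemma shows that $\sigma$ is the least movement of standing that sustains $d^*$.

**Lemma 4.2.** *Suppose Assumption 4.1 holds and $0<\eta<\sigma$. For all $(\alpha,u)$ in a neighborhood of $(\alpha^*,u^*)$:*

*(i) every rung with design $(\alpha,b^*)$ at level $u$ has $A,B\ge\sigma-\eta$;*

*(ii) some middle rung with this design and level has $A\le\sigma+\eta$, with $\phi^\pm$ bounded above and away from zero uniformly in $(\alpha,u)$.*

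*Without these hypotheses:*

*(iii) there is $\bar A$ such that every design has a rung with $1\le\phi^\pm\le\bar A$ at every level in $[0,R]$.*

*Proof.* (i) Let $z=\phi^+(\varnothing)-\phi^-(\varnothing)=W(\text{idle})$. Since $L_-f_{b^*}\le f_-\le L_+f_{b^*}$,

$$
\begin{aligned}
E_{\rm gamble}[\phi^+-\phi^-]&\ge L_-(A-\beta\phi^+(\varnothing))-L_+(B-\beta\phi^-(\varnothing))\\
&\ge L_-A-L_+B-\beta L_-z .
\end{aligned}
$$

If $b^*$ is pool, then $\beta=0$ and $W(\text{gamble})\le u$. If $b^*$ is select, then (1) and (2) give $W(\text{gamble})\le z\le u$, and also $\beta z\le A$. In both cases, reading $A/0$ as $+\infty$,

$$
x(\alpha,\text{gamble})\le L_+B-L_-A+(1+\beta L_-)\min\{u,A/\beta\}.
$$

As $(\alpha,u)\to(\alpha^*,u^*)$, the left side tends to $r$ and $A-B=u-x(\alpha,b^*)\to0$. The two entries of the minimum give the two nontrivial terms of (5).

(ii) Fix $a\in(\sigma,\sigma+\eta)$. By (5), we can choose $z$ slightly below $\min\{u^*,a/\beta\}$ with

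$$
r<(L_+-L_-)a+(1+\beta L_-)z,\qquad a+\beta z^-<\sigma+\eta .
$$

Set $\phi^\pm(\varnothing)=z^\pm$. On $(0,1)$, let $\phi^+$ and $\phi^-$ be multiples of $\mathbf 1_{(0,\varepsilon]}$ and $\mathbf 1_{[1-\varepsilon,1)}$, with integrals $a-\beta z$ and $a$ against $f_{b^*}$.

At threshold $\alpha^*$ we have $W(b^*)=u^*$, $W(\text{idle})=z<u^*$ and $A=a+\beta z^-$. As $\varepsilon\to0$,

$$
W(\text{gamble})\to r+L_-(a-\beta z)-L_+a<z .
$$

Fix $\varepsilon$ with $W(\text{gamble})<z$. If $b^*$ is select, then by (1) it is the strict maximizer of $W$. If $b^*$ is pool, raise $\phi^-(\varnothing)$ until the same is true. This changes neither $A$ nor $W(b^*)$.

Add a small positive constant to both functions. For nearby $(\alpha,u)$, also add $u-x(\alpha,b^*)$ to $\phi^+$. The strict inequalities persist.

(iii) The laws of idle, gamble and select are linearly independent. So there are bounded functions $\chi_b$ with $E_{b'}\chi_b=\mathbf 1\{b=b'\}$ for these three behaviors. Put $\psi=\sum_b(u-x(\alpha,b))\chi_b$ and $\phi^\pm=1+\psi^\pm$. Then $W=u$ for all three, and by (1) also for pool. □

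We distinguish three regimes.

**Interior regime.** Assumption 4.1 holds and $\alpha^*<1$. Necessarily $\alpha^*>0$, since otherwise idle would do as well. For $g$ near $g^*$, the maximizer of $v+gx$ has behavior $b^*$ and a threshold solving

$$
(\omega_1+gR)n_1f_1(\alpha)=(\omega_0-gR)n_0 .
$$

By the implicit function theorem $H$ is $C^2$ near $g^*$, with

$$
c:=H''(g^*)=\frac{R^2f_{b^*}(\alpha^*)^2}{(\omega_1+g^*R)\,n_1\,|f_1'(\alpha^*)|}>0 .
$$

**Corner regime.** Assumption 4.1 holds, $\alpha^*=1$, $u^*>0$ and $\omega_1n_1f_1(1)>\omega_0n_0$. Here $g^*=0$. The set of $g$ for which $d^*$ maximizes $v+gx$ is an interval $[-\kappa_-,\kappa_+]$. Uniqueness and the strict inequality give $\kappa_\pm>0$. Both are finite because there are designs with $x<u^*$ and with $x>u^*$. Put

$$
K=\min_t\int_{-\kappa_-}^{\kappa_+}\frac{dg}{1+tg}=\min_{\lambda\in\mathbb R}\frac{\lambda(\kappa_-e^\lambda+\kappa_+)}{e^\lambda-1}.
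$$

Here $t$ ranges over values that keep $1+tg$ positive on the interval. The second form follows by setting $e^\lambda=(1+t\kappa_+)/(1-t\kappa_-)$, and is extended continuously at $\lambda=0$.

**Mixed regime.** The maximizers of $v+g^*x$ include a design with $x<0$ and a design with $x>0$.

**Theorem 4.3.**

*(a) Suppose Assumption 4.1 holds. If $\sigma>0$, then $V_k<V^*$ for every $k$. If $\sigma=0$ and $u^*>0$, then timeout protocols approach $V^*$ as $\gamma\to1$.*

*(b) In the interior regime with $\sigma>0$, as $k\to\infty$,*
$$V^*-V_k\sim\frac{2\pi^2\sigma^2}{c\,k^2}.$$

*(c) In the corner regime with $\sigma>0$, as $k\to\infty$,*
$$V^*-V_k\sim\frac{K\sigma}{k}.$$

*(d) In the mixed regime, $V^*-V_k\le e^{-c_0k}$ for some $c_0>0$ and all large $k$.*

*Proof.* For a level $u$ and a target $V=V^*-\delta$, put

$$
D(g)=H(g)-V-gu .
$$

We bound the required number of rungs from both sides by integrals of $1/D$. Fix a small $\eta>0$. We choose a small $\varepsilon$ after $\eta$, and then let $\delta\to0$.

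**Step 1: counting the rungs of an arbitrary ladder.** Suppose Assumption 4.1 holds and $\sigma>0$. By compactness and uniqueness, a design with $v+g^*x$ near $V^*$ has behavior $b^*$ and threshold near $\alpha^*$.

A best response to a constant threshold is a rung with $\phi^\pm=0$ at level $x\ge0$. Lemma 4.2(i) therefore gives $V_1<V^*$. By Theorem 3.2, it remains to consider a ladder with $m$ rungs, level $u$ and value $V=V^*-\delta$, where $\delta\ge0$ is small. Since

$$
\sum_i\mu_i(v_i+g^*x_i)=V+g^*u\ge V^*-\delta,
$$

$\mu$ concentrates on designs near $d^*$. Hence $u\to u^*$ as $\delta\to0$, uniformly over ladders.

Take the numbers $g_i$ satisfying (4) for all $i\le m$. Using $A_i-B_i=u-x_i$, we get for every real $g$

$$
D(g)\ge v_i+gx_i-V-gu=A_i(g_i-g)+B_i(g-g_{i-1}).\tag{6}
$$

Let $J_1=(-\infty,g_1]$ and $J_m=[g_{m-1},\infty)$. For the other $i$ let $J_i=[g_{i-1},g_i]$, which is empty if $g_i<g_{i-1}$. These intervals cover $\mathbb R$, and the right side of (6) is nonnegative on $J_i$.

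We use two windows $I$. For each, every rung whose interval $J_i$ meets $I$ has its design near $d^*$.

- Let $I=[g^*-\varepsilon,g^*+\varepsilon]$. If $g\in I\cap J_i$, then (6) gives $v_i+g^*x_i\ge V^*-\delta-O(\varepsilon)$.
- In the corner regime, let $I=(1-\varepsilon)[-\kappa_-,\kappa_+]$. For $g\in I$, optimality of $d^*$ at the weight $g/(1-\varepsilon)$ gives $v_i+gx_i\le V^*+gu^*-\varepsilon(V^*-v_i)$. If also $g\in J_i$, then (6) gives $\varepsilon(V^*-v_i)\le\delta+g(u^*-u)\to0$.

By Lemma 4.2(i), such a rung has $A_i,B_i\ge\sigma-\eta$. It is thus a middle rung, and (6) gives $D\ge(\sigma-\eta)|J_i|$ on $J_i$. Integrating over each $J_i\cap I$ and summing,

$$
m\ge(\sigma-\eta)\int_I\frac{dg}{D(g)}.\tag{7}
$$

**Step 2: the lower bounds.** For the first window, use $g^*u\ge0$ and the convexity of $1/z$ to get

$$
\int_I\frac{dg}{D(g)}\ge\int_{-\varepsilon}^{\varepsilon}\frac{dt}{\delta+\frac12[H(g^*+t)+H(g^*-t)]-H(g^*)} .
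$$

Since $H$ is Lipschitz, this integral diverges as $\delta\to0$. That proves the first claim of (a).

In the interior regime the denominator is at most $\delta+(c+\eta)t^2/2$. Then (7) gives

$$
m\ge(1-o(1))\,(\sigma-\eta)\,\pi\sqrt{\frac{2}{(c+\eta)\delta}} .
$$

In the corner regime, $D(g)=\delta+g(u^*-u)$ on the second window. Then (7) gives $m\ge(\sigma-\eta)(1-\varepsilon)K/\delta$. As $\eta$ and $\varepsilon$ are arbitrarily small, the lower bounds on the loss in (b) and (c) follow.

**Step 3: building a ladder.** Given a small $\delta>0$, choose a level and a window as follows.

| Regime | Level $u$ | Window $I$ |
|---|---|---|
| interior | $u^*+\delta^2$ | $[g^*-\varepsilon,g^*+\varepsilon]$ |
| corner | $u^*-t\delta$, with $t$ attaining $K$ | $[-\kappa_-,\kappa_+]$ |
| mixed (set $u^*=0$) | $\delta^2$ | empty |

Then $D(g)=\delta-g(u-u^*)+\Lambda(g)$, where $\Lambda(g)=H(g)-V^*-gu^*$ is convex and nonnegative.

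Start with the timeout rung and $g_1=-V^*/u$. End with the top rung that has design $(1,\text{gamble})$ and $\phi^-\equiv R-C_s-u$. Fix $G>0$ to the right of $I$ such that

$$
v(1,\text{gamble})+G(R-C_s-u^*)/2\ge V^*.
$$

For small $\delta$ we have $D\ge c_1\delta$ on $[g_1,G]\cup I$, with $c_1>0$ fixed. This is immediate in the interior and mixed regimes. In the corner regime, $g_1$ stays bounded, $1+tg$ is bounded away from zero on a neighborhood of $I$, and $\Lambda$ is bounded away from zero outside that neighborhood.

While $g_{i-1}<G$, add a middle rung $i$ whose design maximizes $v+g_{i-1}x$. In the corner regime choose $d^*$ throughout $I$.

- If $g_{i-1}\in I$, take the rung from Lemma 4.2(ii) and set $a_i=\sigma+2\eta$.
- Otherwise, take it from Lemma 4.2(iii) and set $a_i=2\bar A$.

Put $g_i=g_{i-1}+D(g_{i-1})/a_i$. For a constant $\eta'>0$ independent of $\delta$,

$$
v_i+g_{i-1}B_i-g_iA_i=V+(1-A_i/a_i)D(g_{i-1})\ge V+\eta'D(g_{i-1}).
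$$

All the $\phi_i^\pm$ are uniformly bounded, and the $\phi_i^-$ with $i>1$ are uniformly bounded away from zero. For $\gamma\ge\frac12$, Lemma 3.1 therefore applies with $M$ independent of $\delta$, once $\tau:=(1-\gamma)Mm$ is below a fixed small constant. The bottom and top terms of its bound are at least $V^*$. So the protocol earns at least $V$ provided that

$$
\tau g\le\eta'D(g)\qquad\text{for }0\le g\le G.\tag{8}
$$

For fixed $\delta$ these conditions hold as $\gamma\to1$. Hence $V_m\ge V^*-\delta$.

**Step 4: counting its rungs.** The function $D$ is Lipschitz with a constant $C$ independent of $\delta$. On $I$ it is $\eta$-Lipschitz, because the maximizing designs there have $x$ near $u$.

A step $[g_{i-1},g_i)$ inside $I$ therefore contributes at least $1/(\sigma+3\eta)$ to $\int dg/D$. A step disjoint from $I$ contributes at least $1/(2\bar A+C)$. At most two steps cross an endpoint of $I$, and at most one passes $G$. Including the two end rungs,

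$$
m\le5+(\sigma+3\eta)\int_I\frac{dg}{D}+(2\bar A+C)\int_{[g_1,G]\setminus I}\frac{dg}{D},\tag{9}
$$

where the term over $I$ is absent in the mixed regime.

In the interior regime, $D\ge\delta(1-G\delta)+(c-\eta)(g-g^*)^2/2$ on $I$. So the first integral is at most $(1+o(1))\pi\sqrt{2/((c-\eta)\delta)}$. Outside $I$, convexity gives $\Lambda(g)\ge c_2|g-g^*|$ for some $c_2>0$. Since $|g_1|\le V^*/\delta^2$, the second integral is $O(\log(1/\delta))$.

In the corner regime, the first integral equals $K/\delta$. Outside $I$, the ratio $\delta/D$ is bounded and tends to zero pointwise. So the second integral is $o(1/\delta)$.

Letting $\eta\to0$ gives the upper bounds in (b) and (c).

In the mixed regime, the two maximizers give $\Lambda(g)\ge c_2|g-g^*|$ for all $g$. Then (9) gives $m=O(\log(1/\delta))$, which proves (d).

**Step 5: timeouts.** Suppose $\sigma=0$ and $0<u<u^*$, and put $\Delta=u^*-u$. By (5), one of three cases holds. In each, $d^*$ is the design of a top rung at level $u$.

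- If $b^*$ is select and $r\le0$, take $\phi^-\equiv\Delta$.
- If $b^*$ is pool and $r\le u^*$, take $\phi^-=\Delta$ on $(0,1)$ and $\phi^-(\varnothing)$ large.
- If $b^*$ is select and $L_+=\infty$, let $\phi^-$ be $\Delta/2$ plus the multiple of $\mathbf 1_{[1-\varepsilon,1)}$ with mean $\Delta/2$ under $P_{b^*}$. Then $W(\text{idle})<0$, and $W(\text{gamble})\to-\infty$ as $\varepsilon\to0$. By (1), condition (2) holds for small $\varepsilon$.

Place this rung above the timeout rung. By (3), the ladder has value $V^*u/u^*$. As in Theorem 3.2, Lemma 3.1 approaches this value, and the resulting protocol is a timeout. Let $u\uparrow u^*$. □

### 4.1. The technical assumption

Assumption 4.1 holds with $g^*=0$ whenever $v$ has a unique maximizer that works and has $x>0$. Here are three such examples, each with $q_-=0$ and $C_s=0$.

**An informed agent and a one-sided z-test.** Let $q_+=1$ and $C_w<sR$, in the special case used by Anonymous (2026). Then $d^*=(1,\text{select})$ and $V^*=s\omega_1$. Since $f_1(1)=0$, we have $L_+=\infty$, and timeouts approach the first best.

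**An informed agent and a two-sided z-test.** Keep the same agent, and let the test have noncentrality $\xi\ne0$. Now $\ell:=f_1(1)=e^{-\xi^2/2}>0$. This is the corner regime, with $L_-=0$, $L_+=1/(s\ell)$, $\kappa_-=\omega_1/R$ and $\kappa_+=\omega_0/R$. Theorem 4.3 becomes

$$
V^*-V_k\sim\frac{s\ell}{k}\,\max\left\{1-s+\frac{C_w}{R},\ \frac{1-s}{1-s+s\ell}\right\}\,\min_\lambda\frac{\lambda(\omega_1e^\lambda+\omega_0)}{e^\lambda-1}.
$$

**An uncertain agent and a one-sided z-test.** Let $q_+<1$ and let $C_w$ be small. Then $b^*$ is select, and $\alpha^*\in(0,1)$ solves $f_1(\alpha^*)=\omega_0(1-q_+)/(\omega_1q_+)$. We have $r>0$ and $L_+=1/(s(1-q_+))$, so $\sigma>0$. Timeouts fall short, and the loss is of order $1/k^2$.

The three regimes are not exhaustive. They omit certain ties and borderline cases, and a unique first best that does not involve work.

## 5. Memory and patience together

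**Theorem 5.1.** *Suppose $u^*>0$ and $\sigma>0$. Let $j=2$ in the interior regime and $j=1$ in the corner regime. There is $\gamma_0<1$ such that*

$$
V^*-V_k(\gamma)\asymp\Big(\frac1k+\sqrt{1-\gamma}\Big)^{j},
$$

*with constants uniform over $1\le k\le\infty$ and $\gamma_0\le\gamma<1$. Moreover, Theorem 4.3(b) and (c) hold with $V_k(\gamma_k)$ in place of $V_k$ whenever $k^2(1-\gamma_k)\to0$.*

*Proof.* **Upper bound.** Here $g^*=0$. In Step 3 we have $D(g)\ge c_3\delta^{1/j}g$ on $[0,G]$, for some $c_3>0$. At a corner this follows from $D\ge c_1\delta$. In the interior it follows because $D$ is at least a constant times $\delta+g^2$.

Take $\delta$ to be a fixed factor greater than one times the asymptotic loss in Theorem 4.3. For small $\eta$ and large $k$, Step 4 gives $m\le k$. The conditions on $\tau$, including (8), then hold whenever $k^2(1-\gamma)$ is below a constant $c_4>0$. Together with $V_k(\gamma)\le V_k$, this proves the last claim.

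For general $k$, use $\min\{k,\lfloor\sqrt{c_4/(1-\gamma)}\rfloor\}$ states. Bounded values of this number are covered by $V_k(\gamma)\ge0$.

**Lower bound.** Theorem 4.3 supplies the term $k^{-j}$. It remains to show that every protocol loses at least a constant times $(1-\gamma)^{j/2}$. We may assume that $1-\gamma$ and the loss $\delta$ are small.

Write $\langle Z\rangle=(1-\gamma)\sum_t\gamma^{t-1}EZ_t$. Let $x_t$ be the agent's stage payoff from the design used in period $t$, and let $w_t$ be the agent's unnormalized continuation value. Put

$$
X_t=x_t-u^*,\qquad Y_t=w_t-\frac{u^*}{1-\gamma},\qquad\zeta=\langle|X|\rangle .
$$

Then $Y_t=X_t+\gamma E_tY_{t+1}$, where $E_t$ conditions on the past and on the current design.

For some $c_5>0$, every design satisfies $V^*-v\ge c_5|x-u^*|^j$. At a corner this follows from $\kappa_\pm>0$. In the interior it follows from $f_1'(\alpha^*)<0$, uniqueness and compactness. By Jensen's inequality, $\delta\ge c_5\zeta^j$. So it suffices to bound $\zeta$ below by a constant times $\sqrt{1-\gamma}$.

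Let $N=\sigma+4\zeta/(1-\gamma)$ and $\Phi(y)=\sqrt{N^2+y^2}-N$. Define

$$
\Theta_t=\Phi(Y_{t+1})-\Phi(Y_t)-\Phi'(Y_t)(Y_{t+1}-Y_t)\ge0 .
$$

Since $|\Phi'|\le1$ and $0\le\Phi(y)\le y\Phi'(y)$,

$$
\gamma E_t\Theta_t\le\gamma E_t\Phi(Y_{t+1})-\Phi(Y_t)+|X_t| .
$$

The discounted sum telescopes to give $\gamma\langle\Theta\rangle\le\zeta$.

Iterating the recursion for $Y_t$ gives $\gamma^{t-1}E|Y_t|\le\zeta/(1-\gamma)$. The periods with $\gamma^{t-1}\ge\frac12$ carry discounted weight at least $\frac12$. In each of them, $\Pr(|Y_t|\le N)\ge\frac12$ by Markov's inequality. Also, the weight of designs outside any fixed neighborhood of $d^*$ tends to zero with $\delta$. So, with discounted probability at least $\frac15$, the design is near $d^*$ and $|Y_t|\le N$.

On this event, the level $(1-\gamma)w_t$ is within $(1-\gamma)\sigma+4\zeta$ of $u^*$. The Bellman equation gives a rung at this level, with

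$$
\phi^\pm(y)=\gamma E[(w_{t+1}-w_t)^\pm\mid\text{public history},\,y].
$$

Lemma 4.2(i), with $\eta=\sigma/2$, yields $E_t|Y_{t+1}-Y_t|\ge\sigma$. Since $\Phi''\ge5^{-3/2}/N$ on $[-2N,2N]$, Taylor's formula and Jensen's inequality give

$$
E_t\Theta_t\ge\frac{5^{-3/2}}{N}\,E_t\int_0^N\big(|Y_{t+1}-Y_t|-z\big)^+dz\ge\frac{\sigma^2}{23N}.
$$

Thus $\zeta\,(\sigma+4\zeta/(1-\gamma))\ge\gamma\sigma^2/115$, which gives the required bound on $\zeta$. □

## 6. Discussion

Constant thresholds, timeouts and standing indices can all be evaluated by one recursion. For a patient agent, jumps across several levels add nothing. Whether two levels suffice depends on how strongly a large p-value can reveal a failed project, and the answer can change between a one-sided and a two-sided test. Under the hypotheses of Theorem 5.1, the number of levels worth keeping grows as the square root of the effective horizon $1/(1-\gamma)$.

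The lower bounds also cover deterministic protocols and protocols that see only submissions and verdicts. The matching constructions use random transitions and the p-value itself, so these narrower classes may lose more. We have not treated states hidden from the agent or parameters unknown to the principal.

## Impact Statement

This work is theoretical. The protocols create incentives by sometimes denying good projects and approving weak ones, and any application to medicine or peer review would have to weigh those individual harms.
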